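# Identifying Stable Cyclic Causal Models by a Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We simplify the proof of Lacerda, Spirtes, Ramsey and Hoyer's (2008) theorem on linear non-Gaussian (LiNG) structural equation models (SEMs). The theorem says that their algorithm, LiNG-D, returns exactly the SEMs that entail the population distribution, and that a stable true model with disjoint cycles is the only stable one among them. The known proof of uniqueness works out the graph and the cycles of each competing model. We replace that analysis with one inequality, $m\le |B|m$, for the peak values $m$ along a competitor's trajectory. The same inequality gives uniqueness whenever the matrix $|B|$ of absolute coefficients is stable, even if cycles intersect. Finally, we prove the facts needed from Independent Components Analysis (ICA) directly, without moment assumptions or the Darmois–Skitovich theorem.

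## 1 Linear SEMs

### 1.1 The model, with an example

A *linear SEM* on $n$ variables is a system

$$\mathbf x=B\mathbf x+\mathbf e, \tag{1}$$

where $B$ is a real matrix with zero diagonal, $W=I-B$ is invertible, and the error terms $e_1,\dots,e_n$ are jointly independent. It is specified by $B$ and the distribution of $\mathbf e$, and it *entails* the distribution of $W^{-1}\mathbf e$. It is *LiNG* if no error term is constant and at most one is Gaussian.

The graph of the SEM has an edge $j\to i$ when $b_{ij}\ne0$. A *cycle* is a simple directed cycle, and its *cycle-product* is the product of the coefficients on its edges. The cycles are *disjoint* if no two share a vertex.

As an example, take the system on the left:

$$\begin{aligned}
x_1&=0.5x_2+e_1 &\qquad\qquad x_1&=2.5x_2-2.5e_2\\
x_2&=0.4x_1+e_2 & x_2&=2x_1-2e_1\\
x_3&=2x_2+e_3 & x_3&=2x_2+e_3
\end{aligned} \tag{2}$$

Solving its first equation for $x_2$ and its second for $x_1$ gives the system on the right. The two SEMs entail the same distribution but disagree about causal effects.

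### 1.2 Dynamics, stability and self-loops

Equation (1) describes the equilibrium of the dynamics $\mathbf x[t+1]=B\mathbf x[t]+\mathbf e$, with $\mathbf e$ held fixed. A displacement from equilibrium evolves by $y[t+1]=By[t]$. We call $B$, or its SEM, *stable* if $B^t\to0$. Equivalently, every eigenvalue of $B$ has modulus less than 1. In (2), only the left system is stable.

We treat self-loops as Lacerda et al. [9] do. A self-loop with coefficient $b_{ii}\neq1$ is removed by solving equation $i$ for $x_i$, which preserves the distribution. The coefficient 1 is excluded. Statements about stability assume that the true model has no self-loops.

We write $|B|$ for the matrix with entries $|b_{ij}|$. Inequalities between vectors are entrywise.

## 2 The problem and its history

### 2.1 The theorem of Lacerda et al.

We observe independent samples from the distribution $P$ entailed by an unknown LiNG SEM, and ask which SEMs could have produced them. Shimizu et al. [12] showed that ICA identifies the model if it is acyclic. Lacerda et al. extended the method to cyclic models and obtained the following result.

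**(A)** *In the large sample limit, the output of LiNG-D is exactly the set of SEMs that entail $P$* [9, Theorems 1 and 2].

**(B)** *If the true SEM is stable and its cycles are disjoint, it is the only stable member of that set* [9, Theorem 6].

We prove both parts. The main simplification is in (B), whose proof (Section 4.3) can be read directly after Section 3.

### 2.2 Earlier proofs of uniqueness

The proof of (B) in [9] shows that each competitor again has disjoint cycles, that one of them reverses a true cycle, and that reversal inverts the cycle-product. It then puts both models in block-triangular form to compare eigenvalues. The central step, on the competitor's graph, is only sketched [9, Theorem 4].

Later work keeps to cycle-products. Drton et al. [4] give the full rule by which reversing cycles changes the graph, and Dai et al. [3] use cycle-products to obtain a local version of (B). Rothenhäusler et al. [11] show that at most one candidate has all its cycle-products below 1 in modulus. To deduce (B) from that, one still has to control the competitor's graph, because a stable model with intersecting cycles can have large cycle-products. Ni's recent survey [10] also states uniqueness under the disjoint-cycle condition.

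Our proof never examines a competitor's graph, cycles or eigenvalues. Its ancestor is the largest-coordinate proof that diagonally dominant matrices are invertible [13], which we apply to a whole trajectory. Stability of $|B|$ is also the condition under which Chazan and Miranker [1] showed that a linear iteration tolerates delayed inputs.

### 2.3 Earlier proofs of ICA identifiability

For (A), Lacerda et al. cite Comon's identifiability theorem [2], which rests on the Darmois–Skitovich theorem. Forré's self-contained treatment [5], which also covers non-square mixtures, uses finite differences and Marcinkiewicz's theorem. Theis [14] gave a direct proof from the fact that independence makes the Hessian of the log-density, or of the log-characteristic function, diagonal; see also [7].

Our Theorem 1 uses Theis's idea with a four-point identity in place of the Hessian. This leads to the functional equation familiar from the Kac–Bernstein characterization of the Gaussian [8]. The gain over [7, 14] is modest: we need no derivatives, densities or moments.

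## 3 Lacerda et al.'s approach for discovering LiNG SEMs

### 3.1 Candidate models

Let $V$ be an invertible matrix. A permutation $\tau$ is *admissible* for $V$ if $v_{i,\tau(i)}\ne0$ for every $i$. For such a $\tau$, define $B^\tau$ by

$$\text{row }\tau(i)\text{ of }I-B^\tau\;=\;\frac{\text{row }i\text{ of }V}{v_{i,\tau(i)}}. \tag{3}$$

The *candidate* given by $\tau$ has coefficient matrix $B^\tau$ and error vector $(I-B^\tau)\mathbf x$. Permuting or rescaling the rows of $V$ does not change the set of candidates.

For $V=W$, the candidate is obtained by solving the $i$-th true equation for $x_{\tau(i)}$, as in (2). The identity permutation gives the true model.

### 3.2 The LiNG-D algorithm

Say that $V$ *separates* a distribution if $V\mathbf x$ has independent components when $\mathbf x$ has that distribution. From $N$ samples, LiNG-D uses ICA to estimate a matrix that separates $P$. Entries judged to vanish are set to zero, either by tests or by a sparse form of ICA. The output is the set of candidates of the resulting matrix $V_N$.

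We call $V_N$ *consistent* if, after suitably permuting and rescaling its rows, it converges to $W$ in probability and has the same zeros as $W$ with probability tending to 1. As in [9], claim (A) concerns LiNG-D run with a consistent estimate. There, consistency is derived from the ICA literature. Here, Theorem 3 supplies such an estimate.

## 4 Theory

Throughout, (1) is the true LiNG SEM and $P$ is the distribution it entails.

### 4.1 Independence determines the equations

**Theorem 1** *If $M$ is invertible and $M\mathbf e$ has independent components, then $M$ is a permutation matrix with rescaled rows.*

**Proof:** Since $M$ is invertible, it suffices to show that no column has two non-zero entries. Suppose that two rows $p,q\in\mathbb R^n$ of $M$ are both non-zero in column $j$. Rescale them so that $p_j=1$ and $q_j=-1$.

Let $\Phi(s)=\prod_k\varphi_k(s_k)$ be the characteristic function of $\mathbf e$. Written in the basis formed by the rows of $M$, it is the characteristic function of $M\mathbf e$, so it is again a product of functions of one coordinate each. Hence

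$$\Phi(s+hp)\,\Phi(s+hq)=\Phi(s)\,\Phi(s+hp+hq)$$

for all $s\in\mathbb R^n$ and $h\in\mathbb R$. Set $s_j=u$ and $s_k=0$ for $k\ne j$, and write $\varphi=\varphi_j$. The factors with $k\ne j$ do not involve $u$, and by continuity they are non-zero for $|h|\le h_0$, for some $h_0>0$. For these $h$ and every real $u$,

$$\varphi(u+h)\,\varphi(u-h)=c(h)\,\varphi(u)^2,\qquad
c(h)=\prod_{k\ne j}\frac{\varphi_k(hp_k+hq_k)}{\varphi_k(hp_k)\,\varphi_k(hq_k)}\ne0. \tag{4}$$

By (4), $\varphi(u)\neq0$ implies $\varphi(u\pm h)\ne0$. So $\varphi$ has no zeros, and $\varphi=\exp\psi$ with $\psi$ continuous and $\psi(0)=0$. The second difference $\psi(u+h)-2\psi(u)+\psi(u-h)$ is continuous in $u$ and its exponential is $c(h)$, so it is constant in $u$. Thus $\psi$ agrees with a polynomial of degree at most 2 on each grid $2^{-r}h_0\mathbb Z$, $r=0,1,\dots$. The grids are nested and their union is dense, so $\psi$ is one such polynomial. As $\psi(-u)=\overline{\psi(u)}$ and $\operatorname{Re}\psi\le0$, we have $\psi(u)=\mathrm i\mu u-\sigma^2u^2/2$. Therefore $e_j$ is Gaussian, with $\sigma>0$ because $e_j$ is not constant.

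At most one error term is Gaussian, so no other column has two non-zero entries. Then $p_kq_k=0$ for $k\neq j$, which gives $c(h)=1$. At $u=0$ and $h=h_0$, (4) now says $\exp(-\sigma^2h_0^2)=1$, a contradiction. □

Taking $M=VW^{-1}$ gives:

**Corollary 1** *Every invertible $V$ that separates $P$ is $W$ with its rows permuted and rescaled.*

### 4.2 The output of LiNG-D is the equivalence class

**Theorem 2** *The candidates of $W$ are exactly the SEMs that entail $P$. If $V_N$ is consistent, the output of LiNG-D converges to this set: its graphs are correct with probability tending to 1, and its coefficients converge in probability.*

**Proof:** A candidate's error terms are the $e_i$ permuted and rescaled, so they are independent. Its equations are solved by $\mathbf x$, so it entails $P$.

Conversely, let a SEM with coefficient matrix $B'$ entail $P$. Its error vector is distributed as $(I-B')\mathbf x$, so $I-B'$ separates $P$. By Corollary 1, $I-B'$ is $W$ with its rows permuted and rescaled. Its unit diagonal forces the permutation to be admissible and the scaling to be that of (3).

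Finally, with probability tending to 1, the aligned $V_N$ has the zeros of $W$, and hence the same admissible permutations and candidate graphs. The ratios in (3) converge because their denominators have non-zero limits. □

The empirical distribution of each candidate's residuals then also converges weakly, in probability, to its error distribution.

It remains to exhibit a consistent estimate. We use a form of sparse ICA and make no claim about its computational cost. List the half-open dyadic cubes in $\mathbb R^n$ as $R_1,R_2,\dots$, and put

$$d(Q,Q')=\sum_k2^{-k}\,|Q(R_k)-Q'(R_k)|.$$

Let $P_N$ be the empirical distribution. Call a square matrix with unit-length rows *feasible* if it separates some distribution $Q$ with $d(P_N,Q)\le N^{-1/4}$.

**Theorem 3** *Let $V_N$ be a feasible matrix with the fewest non-zero entries, or $I$ if none is feasible. Then $V_N$ is consistent.*

**Proof:** Let $\mathcal W$ be the finite set of matrices obtained from $W$ by permuting its rows and scaling them to unit length.

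Suppose that $U_r$ has unit-length rows and separates $Q_r$, that $U_r\to U$, and that $d(Q_r,P)\to0$. Every open set $O$ is a disjoint union of dyadic cubes, so $\liminf Q_r(O)\ge P(O)$; that is, $Q_r\to P$ weakly. Independence survives weak limits, so $U$ separates $P$. Now, a non-trivial linear combination of independent non-constant variables is non-constant. Applied to $\mathbf e$, this shows that the components of $U\mathbf x$ are non-constant. Applied to those components, it shows that $U$ is invertible. By Corollary 1, $U\in\mathcal W$.

Each $P_N(R_k)$ has mean $P(R_k)$ and variance at most $1/N$, so $\mathbb E\,d(P_N,P)\le N^{-1/2}$. Hence $d(P_N,P)\le N^{-1/4}$ with probability tending to 1. On this event the members of $\mathcal W$ are feasible, and $V_N$ separates some $Q$ with $d(Q,P)\le2N^{-1/4}$. By the previous paragraph and compactness, $V_N$ is then within $\varepsilon_N$ of a member of $\mathcal W$, for a fixed sequence $\varepsilon_N\to0$. For large $N$ it is non-zero wherever that member is, and by minimality it is non-zero nowhere else. □

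This proves (A).

### 4.3 Stability singles out the true model

A competitor's dynamics obey the true equations, except that one variable in each equation is read one step later. For the right-hand system in (2), displacements satisfy

$$y_1[t]=0.5\,y_2[t+1],\qquad y_2[t]=0.4\,y_1[t+1].$$

Taking suprema over time erases the shifts and gives $\sup|y_1|\le0.2\sup|y_1|$. So $y_1$ is either zero or unbounded. The general proof is the same.

**Theorem 4** *If $|B|$ is stable, then $B^\tau$ is unstable for every admissible permutation $\tau\ne\mathrm{id}$ of $W$.*

**Proof:** Suppose that $B^\tau$ is stable. Choose $a$ with $\tau(a)\ne a$, let $y[0]$ be the $a$-th unit vector, and run $y[t+1]=B^\tau y[t]$. The peaks $m_j=\sup_{t\ge0}|y_j[t]|$ are finite, and $m_a\ge1$.

By (3), row $\tau(i)$ of this recursion, multiplied by $w_{i,\tau(i)}$, says that $\sum_jw_{ij}\,y_j[t_j]=0$, where $t_j=t+1$ for $j=\tau(i)$ and $t_j=t$ otherwise. Since $W=I-B$,

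$$|y_i[t_i]|=\Big|\sum_jb_{ij}\,y_j[t_j]\Big|\le\sum_j|b_{ij}|\,m_j\qquad(t\ge0). \tag{5}$$

If $\tau(i)\ne i$, this bounds $y_i$ at all times. If $\tau(i)=i$, it bounds $y_i$ at all positive times, and $y_i[0]=0$ because $i\ne a$. Hence $m\le|B|m$. Iterating gives $m\le|B|^km\to0$, which contradicts $m_a\ge1$. □

Disjointness is needed only to pass from $B$ to $|B|$. For this we use the classical expansion of a determinant by cycles [6].

**Theorem 5** *If $B$ is stable and its cycles are disjoint, then $|B|$ is stable.*

**Proof:** Expand $\det(I-zB)$ over permutations. The non-zero terms correspond to sets of pairwise disjoint cycles of the graph. A cycle $C$ of length $k_C$ and cycle-product $\pi_C$ contributes the factor $(-1)^{k_C-1}(-z)^{k_C}\pi_C=-\pi_Cz^{k_C}$, and a fixed point contributes 1. By disjointness every set of cycles occurs, so

$$\det(I-zB)=\prod_C\big(1-\pi_Cz^{k_C}\big).$$

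The roots are the reciprocals of the non-zero eigenvalues. Passing to $|B|$ replaces each $\pi_C$ by $|\pi_C|$, which leaves the moduli of the roots unchanged. □

**Theorem 6** *Suppose that the true SEM is stable and has disjoint cycles. Then it is the only stable SEM in the large sample output of LiNG-D, and the only stable SEM that entails $P$.*

**Proof:** By Theorem 2, every other such SEM has coefficient matrix $B^\tau$ for some admissible $\tau\ne\mathrm{id}$. By Theorems 5 and 4, $B^\tau$ is unstable. □

This proves (B).

The conclusion also survives estimation error. Choose $r>1$ such that $r|B|$ is still stable. If all eigenvalues of a competitor $B^\tau$ had modulus below $r$, the weighted peaks $m_j=\sup_tr^{-t}|y_j[t]|$ would be finite. The proof of Theorem 4 would then give $m\le r|B|m$, again a contradiction. So each competitor has an eigenvalue of modulus at least $r$. Eigenvalues depend continuously on the coefficients, so with probability tending to 1, exactly one candidate of a consistent $V_N$ is stable.

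## 5 Discussion

We have reproved both parts of the theorem of Lacerda et al. from elementary probability and linear algebra. In the uniqueness proof, inequality (5) does the work previously done by decomposing the permutation, reversing cycles, checking that the new cycles stay disjoint, and computing their products.

The shorter argument also proves more. Stability of $|B|$ implies stability of $B$, since $|B^t|\le|B|^t$ entrywise. By Theorems 2 and 4, the true model is therefore the unique stable one whenever $|B|$ is stable, however its cycles intersect. This covers every stable model with non-negative coefficients, and every model with $\sum_j|b_{ij}|<1$ for all $i$. We are not aware of an earlier statement of this extension.

We leave two questions open:

- Some equivalence classes contain several stable SEMs [9]. Is there a simple necessary and sufficient condition for a class to contain exactly one?

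- The proof of Theorem 4 uses little more than a bound on each variable in terms of its parents. Does it have a useful analogue for non-linear equations, with Lipschitz constants in place of the $|b_{ij}|$?
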